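\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\CR}{\mathbf{CR}}
\newcommand{\CP}{\mathbf{CR}^{\otimes}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{The Logarithmic Price of Product Distributions in the Competitive Analysis of Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The competitive ratio of a rateless code over an arbitrarily varying channel (AVC) compares its expected decoding time with that of a code that knows the state sequence. Langberg and Sabag bounded the optimal ratio $\CR$ from below by drawing all codewords from one time-varying product distribution. We determine, up to a constant factor, how much such codes can lose. Let $\CP$ be their best ratio, with no limit on the number of input distributions. We construct AVCs with three states and four inputs on which $\CP\to0$, while a deterministic code achieves $(\frac12-o(1))\CP\ln(1/\CP)$. That code has asymptotically the same input marginal at every time. Conversely, every finite AVC with positive capacities and decoder state information satisfies $\CR\le4\CP\log_2(8/\CP)$. Among such AVCs whose capacities lie within a factor $\kappa$, the largest gain is $\Theta(\sqrt{\log\kappa})$. For the two-state example of Langberg and Sabag we show that $\CP=17/36<\CR$.
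\end{abstract}

\section{Introduction}
In an arbitrarily varying channel (AVC), each symbol passes through one of several memoryless channels, selected by a state sequence that obeys no statistical law \cite{BBT,CN}. A code of fixed rate has to be designed for the worst sequence. A rateless code lets the decoder stop once it has heard enough, and so profits from better sequences. Rateless codes for AVCs with state information at the decoder were studied in \cite{DKF,SG}, and the closely related problem of static broadcasting in \cite{SF}.

Langberg and Sabag proposed to judge a rateless code by its competitive ratio. This is the worst case, over states, of the decoding time of a clairvoyant code divided by the expected decoding time of the given code. They treated compound channels in \cite{LSc} and AVCs in \cite{LS}. The codes of \cite{LS} draw every codeword from the same product distribution, whose factors change with time. On a two-state example, two factors give the ratio $11/24$, whereas a single factor gives $1/3$. The upper bounds of \cite{LS} rest on the premise that no code outperforms the best product distribution. We are not aware of later published improvements.

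In this work we show that the premise fails by an unbounded factor, and we find the order of that factor. Our codes split the messages into classes, which take turns in using a costly input distribution. The turns are arranged so that the input marginal does not change with time. In the terminology of \cite{LS}, such a code uses a \emph{single} input distribution. Even so, it can beat product distributions with arbitrarily many factors. The gain is possible because the decoding time in \cite{LS} is averaged over the message.

The turns follow a geometric schedule with a uniformly chosen phase. This device is standard in online search and bidding \cite{KRT,CKNY}; see \cite{GWY} for a recent study of randomly scaled schedules. Our channels add one state to the bilingual speaker example, which \cite{LS} adapts from \cite{SF}. The contributions here are a channel on which the random phase saves a logarithmic factor, and a proof that no code on any channel in the model saves more, up to a constant.

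Section~\ref{sec:model} gives the model, Section~\ref{sec:question} the question, and Section~\ref{sec:results} the results. The proofs occupy Sections~\ref{sec:one}--\ref{sec:three}, with two coding lemmas deferred to the appendices.

\section{Model and problem definition}\label{sec:model}
Let $\{W_s(y|x)\}_{s\in\cS}$ be a finite family of channels on finite alphabets. Write $I_s(p)$ for the mutual information of $W_s$ under the input distribution $p$, and $C_s$ for its capacity. The \emph{loss} of $p$ in state $s$ is $L_s(p)=C_s-I_s(p)\ge0$. For $q\in\cP(\cS)$, the symbols $I_q$, $C_q$ and $L_q$ denote averages over $s\sim q$. The symbol $\log$ is to base $2$.

We make two assumptions throughout. First, $C_{\min}=\min_sC_s>0$, and we put $\kappa=C_{\max}/C_{\min}$. Second, the decoder observes the states causally (decoder state information, DSI). In our examples the output reveals the state, so they need no side information.

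\vspace{1mm}\noindent
{\bf $\bullet$ Rateless codes over AVCs:}
A code consists of an encoder $E:[2^k]\to\cX^\infty$, a stopping time $\tau$ of the decoder's observations, and an estimate of the message at time $\tau$. All three are deterministic, and there is no feedback. The message $M$ is uniform and the state sequence $\bs$ does not depend on it. Let $P_e$ be the supremum over $\bs$ of the average error probability. Let $\tau_k(\bs)=\E[\tau\mid\bs]$, where the expectation is over the message and the noise.

\vspace{1mm}\noindent
{\bf $\bullet$ Competitive analysis:}
The clairvoyant decoding time is
\[
\tau_k^*(\bs)=\min\Big\{n:\sum_{i\le n}C_{s_i}\ge k\Big\}.
\]
A code has ratio $\alpha$ if $\tau_k^*(\bs)\ge\alpha\tau_k(\bs)$ for all $\bs$. The optimal ratio $\CR$ is the supremum of the ratios achieved by sequences of codes with $k\to\infty$ and $P_e\to0$.\footnote{In \cite{LS} the benchmark is introduced as the time of the best clairvoyant code with error $\epsilon_k$, and is then evaluated as $\tau_k^*$. By the coding theorem and its strong converse, the two agree to first order when $\epsilon_k\to0$ subexponentially. We take $\tau_k^*$ as the definition.}

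Let $\mu_i$ be the distribution of the $i$th symbol of $E(M)$. As in \cite{LS}, a code is \emph{$\delta$-close} to $p\in\cP(\cX)$ if $\sum_{i\le n}{\tt TV}(\mu_i,p)\le\delta n$ for every $n$. Restricting to codes that are $\delta$-close to some $p$, and letting $\delta\to0$, defines the single-distribution ratio $\CR_1\le\CR$.

\vspace{1mm}\noindent
{\bf $\bullet$ Normalized time:}
From Lemma~\ref{lem:ach} through Section~\ref{sec:three}, information is measured in units of $k$ bits and time in units of $k/C_{\max}$ channel uses. In these units $C_{\max}=1$ and $C_{\min}=1/\kappa$, and a state sequence is a step function $s(t)$. A \emph{schedule} is a measurable map $p:(0,\infty)\to\cP(\cX)$. Let $T^*(s)$ and $T^p(s)$ be the first times $T$ at which, respectively,
\[
\int_0^TC_{s(t)}\,dt=1\quad\text{and}\quad\int_0^TI_{s(t)}(p(t))\,dt=1 .
\]
Then $1\le T^*\le\kappa$ and $T^p\ge T^*$. The information still missing at time $T^*$ is the \emph{deficit} $\int_0^{T^*}L_{s(t)}(p(t))\,dt$.

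\section{Main question}\label{sec:question}
For a product distribution $\bp=p_1,p_2,\dots$, let
\[
\tau_k^{(\bp)}(\bs)=\min\Big\{n:\sum_{i\le n}I_{s_i}(p_i)\ge k\Big\},
\]
and define
\begin{equation}\label{eq:prod}
\CP=\limsup_{k\to\infty}\ \sup_{\bp\in\cP(\cX)^\infty}\ \inf_{\bs}\ \frac{\tau_k^*(\bs)}{\tau_k^{(\bp)}(\bs)} .
\end{equation}
This is the guarantee of \cite[Thm.~2]{LS}, optimized with no restriction on the factors of $\bp$. It is also the true limit of codes drawn from one product distribution. They achieve it (Appendix~\ref{app:ach}), and with high probability they do no better under any decoder (Appendix~\ref{app:conv}).

The expression in \eqref{eq:prod} is used in \cite[App.~C]{LS} as an upper bound on $\CR$. Its restriction to constant $\bp$ is used in \cite[Sec.~V-A]{LS} as an upper bound on $\CR_1$. The marginals of a code do limit the information that it delivers on average. However, the decoding time of a message depends on its own codeword, and it does so nonlinearly. We therefore ask: {\bf how large can $\CR/\CP$ be?}

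\section{Main Results}\label{sec:results}
Our first result shows that the quotient is unbounded, even with $\CR_1$ in the numerator.

\begin{theorem}\label{th:one}
For every real $K\ge2$ and integer $n\ge1$ there is a family with three states, four inputs and $\kappa=(K+1)^{n+2}$, whose output reveals the state, such that
\begin{gather}
\frac1{K+1}\le\CP\le\frac{(K+1)^{1/(n+1)}}{K},\label{eq:one-a}\\
\CR\ge\CR_1\ge\Big(\frac12-o(1)\Big)\frac{\ln K}{K}.\label{eq:one-b}
\end{gather}
Here $o(1)\to0$ as $K\to\infty$, uniformly in $n$.
\end{theorem}

With $n=\lceil\ln^2K\rceil$ we get $\CP=(1+o(1))/K$, and hence $\CR_1\ge(\frac12-o(1))\CP\ln(1/\CP)$. The next result shows that this order cannot be exceeded. Its constants do not depend on the alphabets or on the number of states.

\begin{theorem}\label{th:two}
Every finite family with $C_{\min}>0$ and DSI satisfies
\[
1\le\frac{\CR}{\CP}\le4\min\Big\{3+\log\frac1{\CP},\ 5+\sqrt{\log\kappa}\Big\}.
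\]
\end{theorem}

\begin{corollary}
Over finite families with $C_{\min}>0$ and DSI, the supremum of $\CR/\CP$ is $\Theta(\log(1/\alpha))$ subject to $\CP\ge\alpha$, as $\alpha\to0$. It is $\Theta(\sqrt{\log\kappa_0})$ subject to $\kappa\le\kappa_0$, as $\kappa_0\to\infty$. The same holds for $\CR_1/\CP$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:two} gives the upper bounds. In Theorem~\ref{th:one} take $n=\lceil\ln(K+1)\rceil$. Then $1/(K+1)\le\CP\le e/K$ and $\ln\kappa=(1+o(1))\ln^2K$, while $\CR_1/\CP\ge(\frac1{2e}-o(1))\ln K$.
\end{IEEEproof}

The gap is already present in the example of \cite{LS}, for which that paper states $1/3=\CR_1<11/24\le\CR\le1/2$.

\begin{theorem}\label{th:three}
The two-state family of \cite[Sec.~V]{LS} satisfies
\[
\frac8{23}\le\CR_1\le\frac49<\CP=\frac{17}{36}<\frac{221}{466}\le\CR\le\frac12 .
\]
\end{theorem}

Since $8/23>1/3$, the value $1/3$ is correct for i.i.d.\ codes but not for $\CR_1$ as defined in \cite{LS}. The main conclusion $\CR_1<\CR$ of that paper and its bound $\CR\le1/2$ remain true. We prove both for arbitrary codes.

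Two lemmas connect codes with schedules. The first says that several schedules can be mixed across the messages.

\begin{lemma}\label{lem:ach}
(i) For every schedule $p$,
\[
\CR\ge\CP\ge\inf_sT^*(s)/T^p(s).
\]
(ii) Let $p^1,\dots,p^N$ be schedules and $\bar T(s)=\frac1N\sum_cT^{p^c}(s)$. Then $\CR\ge\inf_sT^*(s)/\bar T(s)$. If $\frac1N\sum_cp^c(t)$ does not depend on $t$, the same bound holds for $\CR_1$.
\end{lemma}

The second is a strong converse that applies message by message.

\begin{lemma}\label{lem:conv}
Split $(0,T]$ into finitely many intervals of lengths $d_i$. Draw the states independently, with law $q_i$ in the $i$th interval. Let $\pi_i(m)$ be the type of $E(m)$ in that interval, and let $F(m)=\sum_id_iI_{q_i}(\pi_i(m))$. For every $\xi>0$ and every sequence of codes with $k\to\infty$ and $P_e\to0$,
\[
\Pr[F(M)\le1-\xi,\ \tau\le T]\to0 .
\]
\end{lemma}

Taking the state of largest capacity and $T<1$ gives $\CR\le1$. Suppose next that the mean capacity of such random states accumulates to $1$ at time $r$. The accumulated capacity fluctuates by $o(1)$, and any shortfall is made up at rate at least $1/\kappa$. Hence codes of ratio $1/\beta$ satisfy
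\begin{equation}\label{eq:mean}
\E[\tau]\le\beta r+o(1).
\end{equation}

\section{Proof of Theorem~\ref{th:one}}\label{sec:one}
Let $\epsilon=(K+1)^{-n-2}$. An input consists of a bit and a language, $a$ or $b$. The output contains the state and one more symbol, as follows.
\begin{itemize}
\item State $0$ outputs the bit, in either language.
\item State $1$ erases with probability $1-K\epsilon$. Otherwise it outputs the bit in language $a$, and a fair coin in language $b$.
\item State $2$ erases with probability $1-\epsilon$. Otherwise it outputs the bit in language $b$, and a fair coin in language $a$.
\end{itemize}
If language $b$ has probability $x$, then
\begin{equation}\label{eq:rates}
I_0\le1,\qquad I_1\le K\epsilon(1-x),\qquad I_2\le\epsilon x .
\end{equation}
Equality holds when the bit is uniform and independent of the language, and our schedules use only such inputs. The capacities are $1$, $K\epsilon$ and $\epsilon$.

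Put $x^*=K/(K+1)$ and $\gamma=\epsilon x^*$. By \eqref{eq:rates}, in every state:
\begin{itemize}
\item the input $x=x^*$ has rate at least $\gamma$ and loss at most $K\gamma$;
\item the input $x=0$ has loss at most $\epsilon\le2\gamma$.
\end{itemize}

Language $b$ is needed to repair a deficit in state $2$. In state $1$, however, it loses $K$ times what it would earn in state $2$. Each repair thus allows a deficit that is $K$ times larger. State $0$ lets the clairvoyant code finish just after that deficit has been created.

\subsection{Proof of \eqref{eq:one-a}:}
If $T^*=r$, the constant schedule $x^*$ has deficit at most $K\gamma r$ and finishes by time $(K+1)r$. Lemma~\ref{lem:ach}(i) gives the lower bound.

For the upper bound, suppose that $\tau_k^{(\bp)}(\bs)\le\beta\tau_k^*(\bs)$ for all $\bs$. We may assume $\beta\le K$, since otherwise the bound holds. Let $V(t)$ be the integral over $(0,t]$ of the probability of language $b$ under $\bp$.

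Fix $t\le1/(K\epsilon)$ and $\sigma\in\{1,2\}$. Use state $\sigma$ until time $t$, then state $0$ until the accumulated capacity reaches $1$, and state $2$ from then on. The clairvoyant time is at most $t+1$. By \eqref{eq:rates}, the deficit is at least $K\epsilon V(t)$ if $\sigma=1$, and at least $\epsilon(t-V(t))$ if $\sigma=2$. The final stretch of state $2$ repairs at most $\epsilon[V(\beta(t+1))-V(t)]$ by the deadline. Up to rounding errors of $O(1/k)$, therefore,
\begin{equation}\label{eq:amplify}
V(\beta(t+1))\ge\max\{(K+1)V(t),\ t\}.
\end{equation}

Let $B=\beta(1+1/K)\le K+1$ and $t_j=KB^j$. Then $\beta(t_j+1)\le t_{j+1}$, and $t_n\le1/(K\epsilon)$ by the choice of $\epsilon$. Apply the second bound in \eqref{eq:amplify} at $t_0$ and the first at $t_1,\dots,t_n$. This gives
\[
KB^{n+1}=t_{n+1}\ge V(t_{n+1})\ge(K+1)^nK-O(1/k).
\]
As $k\to\infty$ we obtain $B\ge(K+1)^{n/(n+1)}$, that is, $\beta\ge K(K+1)^{-1/(n+1)}$.

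\subsection{Proof of \eqref{eq:one-b}:}
Set
\[
R=K^{1/2}+K^{1/4},\qquad N=\lceil\ln^2K\rceil,\qquad\theta=R^{1/N}.
\]
We have $\theta-1\ge(\ln R)/N$ and $R^2-K-1\ge2K^{3/4}$. Hence, for large $K$,
\begin{equation}\label{eq:slack}
(R^2-K-1)(\theta-1)\ge2R .
\end{equation}
For $j\in\mathbb Z$, call $[\theta^j,\theta^{j+1})$ a \emph{burst} of class $c\in[N]$ if $j\equiv c\pmod N$. Schedule $p^c$ uses $x=x^*$ in the bursts of class $c$, and $x=0$ at all other times. Exactly one class is in a burst at any time. The average of the schedules is therefore the constant $x=x^*/N$.

Let $V_c(t)$ be the total burst time of class $c$ in $(0,t]$. The bursts of a class are invariant under scaling by $R$, so $V_c(Rt)=RV_c(t)$.

Fix a state sequence with $T^*=r$. Let $[\theta^j,\theta^{j+1})$ be the last burst of class $c$ that starts no later than $r$, and write $e_c=\theta^{j+1}$. Since $r<R\theta^j$,
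\begin{equation}\label{eq:V}
V_c(r)\le V_c(e_c),\qquad V_c(e_c)\ge(\theta-1)r/R .
\end{equation}
The deficit of $p^c$ is at most $\gamma(KV_c(e_c)+2r)$. Between times $r$ and $R^2e_c$, whatever the states, $p^c$ collects at least
\[
\gamma\big(V_c(R^2e_c)-V_c(r)\big)\ge\gamma(R^2-1)V_c(e_c).
\]
By \eqref{eq:slack} and \eqref{eq:V}, this covers the deficit. Thus $T^{p^c}\le R^2e_c$.

If $r\in[\theta^i,\theta^{i+1})$, the numbers $e_c$ are $\theta^{i+1-d}$ for $d=0,\dots,N-1$. Consequently
\[
\bar T\le\frac{R^2\theta r}{N}\sum_{d\ge0}\theta^{-d}=\frac{R^2\theta^2r}{N(\theta-1)}\le\frac{R^2\theta^2}{\ln R}\,r .
\]
As $K\to\infty$, we have $\theta\to1$ and $R^2/\ln R=(2+o(1))K/\ln K$. Nothing in this bound depends on $n$. Lemma~\ref{lem:ach}(ii) completes the proof.

\section{Proof of Theorem~\ref{th:two}}\label{sec:two}
The inequality $\CR\ge\CP$ is Lemma~\ref{lem:ach}(i). For the upper bound, we try to build a schedule greedily, one time scale after another. If the attempt succeeds, $\CP$ is large. If it fails, it does so within few steps, and those steps yield a short list of random state sequences. Every codeword is slow on at least one of them.

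Let $\rho(p)=\min_sI_s(p)$ and $\gamma=\max_p\rho(p)$, attained at $p^*$. The function $\rho$ is concave. Averaging the capacity-achieving distributions shows that $\gamma>0$.

\subsection{The greedy procedure:}
Fix $B\ge2$ and put
\[
t_j=B^j,\qquad\cQ_j=\{q\in\cP(\cS):t_jC_q\le1\}.
\]
The set $\cQ_j$ is nonempty when $t_j\le\kappa$. Start with $a_0=0$. The number $a_j$ is the rate that must be guaranteed from time $t_j$ on. Step $j=0,1,\dots$ is as follows.
\begin{enumerate}
\item If $a_j>\gamma$, stop with \emph{failure}.
\item Otherwise, if $t_j>\kappa$, set $p_j=p^*$ and stop with \emph{success}.
\item Otherwise let $p_j$ attain the minimum in
\begin{equation}\label{eq:rec}
Ba_{j+1}=\min_{p:\,\rho(p)\ge a_j}\ \max_{q\in\cQ_j}L_q(p),
\end{equation}
which defines $a_{j+1}$. If $a_{j+1}\le2\rho(p_j)$, stop with \emph{success}. If not, go to step $j+1$.
\end{enumerate}
The procedure stops, since $t_j\to\infty$. Whenever step $j+1$ is reached,
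\begin{equation}\label{eq:double}
a_{j+1}>2\rho(p_j)\ge2a_j .
\end{equation}

Suppose that it fails at step $n$, so that $n\ge1$. Since $\cQ_0=\cP(\cS)$ and every $C_s\ge\gamma$, we have $Ba_1\ge\gamma-\rho(p_0)\ge\gamma-a_1/2$. Hence $a_1\ge\gamma/(2B)$. Also $a_{n-1}\le\gamma$ and $t_{n-1}\le\kappa$. With \eqref{eq:double}, these give
\begin{equation}\label{eq:steps}
n\le3+\log B\quad\text{and}\quad n\le1+\frac{\log\kappa}{\log B}.
\end{equation}

\subsection{Success implies $\CP\ge1/(4B)$:}
Let $J$ be the last step. Define a schedule $p$ that starts with $p_0$ and switches to $p_j$ at time $t_j$, for $1\le j\le J$.

Fix a state sequence with $T^*=r$, and let $j\le J$ be the largest index with $t_j\le r$. Then $t_j\le\kappa$, so \eqref{eq:rec} was applied at step $j$. For $t_i\le t\le r$, the empirical distribution of the states on $(0,t]$ belongs to $\cQ_i$. Losses are nonnegative. The period in which $p_i$ is used therefore adds at most $t_{i+1}Ba_{i+1}$ to the deficit if $i<j$, and at most $rBa_{j+1}$ if $i=j$. By \eqref{eq:double} and $B\ge2$, we have $\sum_{i=1}^jt_ia_i\le\frac43t_ja_j$. So the deficit is at most
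\[
Br\big(a_{j+1}+\tfrac43a_j\big).
\]

{\bf Case 1: $j<J$.} The deficit is at most $\frac53Bra_{j+1}$. From time $t_{j+1}\le Br$ on, the rate is at least $a_{j+1}$ in every state. Hence $T^p\le\frac83Br$.

{\bf Case 2: $j=J$.} Here $a_{J+1}\le2\rho(p_J)$ and $a_J\le\rho(p_J)$, so the deficit is at most $\frac{10}3Br\rho(p_J)$. From time $r$ on, the rate is at least $\rho(p_J)$. Hence $T^p\le r+\frac{10}3Br\le4Br$.

Lemma~\ref{lem:ach}(i) gives the claim.

\subsection{Failure at step $n$ implies $\CR\le(n+2)/B$:}
We use the minimax theorem \cite{Sion} for continuous convex-concave functions on products of compact convex sets. Applied to \eqref{eq:rec}, it gives, for $0\le j<n$, a law $q_j\in\cQ_j$ such that
\begin{equation}\label{eq:dual}
\rho(p)\ge a_j\ \Longrightarrow\ L_{q_j}(p)\ge Ba_{j+1}.
\end{equation}

We now construct compact convex sets $D_n,\dots,D_0\subseteq\cP(\cX)$ with $\rho<a_j$ on $D_j$. Take $D_n=\cP(\cX)$, which qualifies because $a_n>\gamma$. Given $D_{j+1}$, compactness and the minimax theorem provide a law $q'_j$ and a number $0\le b_j<a_{j+1}$ with
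\[
I_{q'_j}(p)\le b_j\quad\text{for all }p\in D_{j+1}.
\]
If $D_{j+1}$ is empty, take $b_j=0$ and any $q'_j$. Choose $c_j\in(b_j,a_{j+1})$ and set
\[
D_j=\{p:L_{q_j}(p)\le Bc_j\}.
\]
This set is compact and convex, and $\rho<a_j$ on it by \eqref{eq:dual}. Since $a_0=0$, the set $D_0$ is empty.

Consider codes of ratio $1/\beta$ with $P_e\to0$. Let $\pi_j(m)$ be the type of $E(m)$ on $(0,t_j]$. Every message has $\pi_0(m)\notin D_0$ and $\pi_n(m)\in D_n$. The sets
\[
G_j=\{m:\pi_j(m)\notin D_j,\ \pi_{j+1}(m)\in D_{j+1}\},\quad0\le j<n,
\]
therefore cover all messages.

Fix $j$ and draw the states as follows. Use the law $q_j$ until time $t_j$. Then use a state of capacity $1$ for a time $h_j=1-t_jC_{q_j}\in[0,1]$. Use the law $q'_j$ from then on. The mean capacity accumulates to $1$ at time $t_j+h_j\le t_j+1\le t_{j+1}$.

Apply Lemma~\ref{lem:conv} with $T=t_{j+1}$. Mutual information is concave and nonnegative, so the third interval contributes at most $t_{j+1}I_{q'_j}(\pi_{j+1}(m))$ to $F(m)$. For $m\in G_j$ we get
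\begin{align*}
F(m)&\le t_j(C_{q_j}-Bc_j)+h_j+t_{j+1}b_j\\
&=1-t_{j+1}(c_j-b_j),
\end{align*}
which is bounded away from $1$. The lemma and \eqref{eq:mean} now give
\[
t_{j+1}\Pr[M\in G_j]\le\E[\tau]+o(1)\le\beta(t_j+1)+o(1).
\]
Dividing by $t_{j+1}$, summing over $j$ and letting $k\to\infty$,
\[
1\le\frac\beta B\sum_{j<n}(1+B^{-j})\le\frac{\beta(n+2)}B .
\]

\textbf{Summary:} Let $\alpha=\CP$. The constant schedule $p^*$ shows that $\alpha\ge\gamma>0$. If $\alpha\ge1/8$, the theorem follows from $\CR\le1$. Otherwise the procedure must fail for every $B$ with $2\le B<1/(4\alpha)$. By \eqref{eq:steps}, $n\le3+\min\{\log B,\sqrt{\log\kappa}\}$, and so
\[
\CR\le\frac{5+\min\{\log B,\sqrt{\log\kappa}\}}B .
\]
Letting $B\to1/(4\alpha)$ proves the theorem.

\section{Proof of Theorem~\ref{th:three}}\label{sec:three}
The family of \cite{LS} consists of states $1$ and $2$ of Section~\ref{sec:one}, with erasure probabilities $0$ and $1/2$. If language $b$ has probability $x$, then $I_1\le1-x$ and $I_2\le x/2$, with equality for a uniform independent bit. The capacities are $1$ and $1/2$.

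\subsection{Proof of the lower bounds:}
Write $x=\frac23(1-u)$ with $u\in[0,1]$. The two rates become $(1+2u)/3$ and $(1-u)/3$. Fix a state sequence with $T^*=r\in[1,2]$, and let $A$ be the set of times in $(0,r]$ spent in state $1$. Its measure is $2-r$. By any time $T\ge r$, a schedule $u(t)$ collects at least
\begin{equation}\label{eq:info}
\frac13\Big(T-\int_0^Tu+3\int_Au\Big).
\end{equation}
Thus schedules $u^1,\dots,u^N$ with average $\bar u$ and finite decoding times $T^1,\dots,T^N$ satisfy
\begin{equation}\label{eq:avg}
\bar T\le3+\frac1N\sum_c\int_0^{T^c}u^c-3\int_A\bar u .
\end{equation}

For $h\in\{0,1/11\}$, let $\bar u_h$ equal $9/17$ on $(0,1+h]$, equal $6/17$ on $(1+h,(3+h)/2]$, and vanish afterwards. It is nonincreasing, so $\int_A\bar u_h\ge\int_{2r-2}^r\bar u_h$. When $\bar u=\bar u_h$, \eqref{eq:avg} gives
\begin{equation}\label{eq:g}
17\,\bar T\le g_h(r)-\frac{17}N\sum_c\int_{T^c}^\infty u^c,
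\end{equation}
where $g_h(r)=17\big(3+\int_0^\infty\bar u_h-3\int_{2r-2}^r\bar u_h\big)$. Explicitly,
\[
g_h(r)=\begin{cases}27r+9+6h,&1\le r\le1+h,\\36r-3h,&1+h\le r\le(7+h)/4,\\63+6h,&(7+h)/4\le r\le2.\end{cases}
\]

{\bf The bound on $\CP$.} Use the single schedule $\bar u_0$. Since $g_0(r)\le36r$, we get $\CP\ge17/36$.

{\bf The bound on $\CR$.} Take $h=1/11$ and two schedules. On $(0,12/11]$ let $u^1=1$ and $u^2=1/17$. Afterwards let both equal $\bar u_h$. For $r\ge12/11$, the quotient $g_h(r)/r$ is largest at $r=39/22$, where it equals $466/13$.

For $r\le12/11$, schedule $u^1$ has deficit $r-1$. Its rate on $(12/11,17/11]$ is at least $11/51$, so $T^1\le\frac{12}{11}+\frac{51}{11}(r-1)<\frac{17}{11}$. The subtracted term in \eqref{eq:g} is then at least $\frac3{11}(5-51(r-1))$. Hence
\[
17\,\bar T\le\frac{450r-63}{11}\le\frac{1569}{44}\,r<\frac{466}{13}\,r .
\]
Lemma~\ref{lem:ach}(ii) gives $\CR\ge17\cdot13/466=221/466$.

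{\bf The bound on $\CR_1$.} Let $u^1=1/2$ on $(0,1]\cup(5/2,15/4]$ and $u^1=0$ elsewhere. Let $u^2=1/2-u^1$, so that $\bar u\equiv1/4$. By \eqref{eq:info}, $T^2\le15/4$, and so $\int_0^{T^2}u^2\le3/4$.

If $r\le7/6$, then $A\cap(0,1]$ has measure at least $2/3$, and \eqref{eq:info} gives $T^1\le5/2$. Thus $\int_0^{T^1}u^1\le1/2$, and \eqref{eq:avg} yields $\bar T\le\frac{17}8+\frac34r$. If $r>7/6$, we use $\int_0^\infty u^1=9/8$ to get $\bar T\le\frac{39}{16}+\frac34r$. In both cases $\bar T\le\frac{23}8r$, so $\CR_1\ge8/23$.

\subsection{Proof of $\CP\le17/36$:}
Suppose that $\bp$ has ratio $1/\beta$. Increasing $\beta$ if necessary, assume $\beta\ge7/4$. Consider three state sequences. Up to time $7/4$ they use state $1$ on $(0,1]$, on $(1,3/2]$ and on $(3/2,7/4]$, respectively, and state $2$ otherwise. Afterwards each uses the worse state for the current factor of $\bp$, whose rate is at most $1/3$. Their clairvoyant times are $1$, $3/2$ and $7/4$.

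Before time $7/4$, their three rates sum to at most $(1-x)+2\cdot x/2=1$. Each must collect one unit by its deadline. Summing the three conditions gives, up to $O(1/k)$,
\[
3\le\frac74+\frac13\Big(\frac{17}4\beta-\frac{21}4\Big)=\frac{17}{12}\beta .
\]

\subsection{Proof of $\CR\le1/2$ and $\CR_1\le4/9$:}
Let $q=(1/3,2/3)$, for which $C_q=2/3$ and $I_q\le1/3$. Let $x(m)$ and $x'(m)$ be the fractions of language $b$ in $E(m)$ on $(0,1]$ and on $(3/2,5/2]$. We draw the states i.i.d.\ from $q$, except on one unit interval where the state is fixed. The table gives three choices. It lists the clairvoyant time $r$, and the time $f(m)$ at which the rate bounds above first allow one unit of information.
\[
\begin{array}{c|c|c}
\text{exception}&r&f(m)\\\hline
\text{state 1 on }(0,1]&1&1+3x(m)\\
\text{state 2 on }(0,1]&7/4&4-\frac32x(m)\\
\text{state 2 on }(3/2,5/2]&3/2&4-\frac32x'(m)
\end{array}
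\]
In each row, for $0<\xi\le1$ and $T\le f(m)-\xi$, the quantity $F(m)$ of Lemma~\ref{lem:conv} is at most $1-\xi/5$. Apply the lemma at all multiples $T$ of $\xi$ in $(0,4]$. It shows that $\tau\ge f(M)-2\xi$ with probability $1-o(1)$.

Let $\bar x$ and $\bar x'$ be the means of $x(M)$ and $x'(M)$. As $\xi$ is arbitrary, \eqref{eq:mean} shows that codes of ratio $1/\beta$ satisfy, up to $o(1)$,
\[
\beta\ge1+3\bar x,\qquad\tfrac74\beta\ge4-\tfrac32\bar x,\qquad\tfrac32\beta\ge4-\tfrac32\bar x'.
\]
The first inequality plus twice the second gives $\beta\ge2$. The first plus twice the third gives $4\beta\ge9+3(\bar x-\bar x')$. If the code is $\delta$-close to a single distribution, then $|\bar x-\bar x'|=O(\delta)$. Letting $\delta\to0$ gives $\CR_1\le4/9$.

\section{Conclusions}
For finite AVCs with positive capacities and DSI, codes drawn from a product distribution are competitively optimal up to a logarithmic factor, and this factor is sometimes lost. The input marginals do not reveal the loss, since a code with constant marginals can recover it. A characterization of $\CR$ must therefore account for how the input distribution varies across messages as well as across time.

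Three questions remain open. The leading constant in the worst-case gain lies between $1/2$ and $4/\ln2$ when the gain is measured against $\ln(1/\CP)$. We do not know whether the gain is bounded for families with two states. Finally, the value of $\CR$ for the example of \cite{LS} lies in $[221/466,\,1/2]$ but is not determined here.

\appendices
\section{Achievability (Proof of Lemma~\ref{lem:ach})}\label{app:ach}
We return to bits and channel uses. Given a schedule $p$, let $p_i$ be its average over the $i$th channel use. The state is constant during a channel use and $I_s$ is concave, so
\[
\tau_k^{(\bp)}(\bs)\le\frac k{C_{\max}}T^p(s)+1,\qquad\tau_k^*(\bs)\ge\frac k{C_{\max}}T^*(s).
\]
This proves the second inequality in (i). The averaging also preserves the property that several schedules have a constant mean.

For the remaining assertions, fix $N$ and $\beta$. Suppose that for infinitely many $k'$ there are $\bp^1,\dots,\bp^N$ with
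\[
\frac1N\sum_cn_c(\bs)\le\beta\tau^*_{k'}(\bs)\ \text{ for all }\bs,\quad\text{where }n_c=\tau_{k'}^{(\bp^c)}.
\]
It suffices to build codes with ratio arbitrarily close to $1/\beta$ and with marginals close to $\frac1N\sum_c\bp^c$.

Fix $\eta>0$ and let $k=\lfloor k'/(1+2\eta)\rfloor$. Uniformly in $\bs$, we have $\tau^*_{k'}\le(1+2\eta\kappa+o(1))\tau_k^*$. All the $n_c(\bs)$ are bounded by some $n_{\max}=O(k)$.

\textbf{Encoding:} Split the $2^k$ messages into $N$ classes whose sizes differ by at most one. Draw the codewords independently, using $\bp^c$ for class $c$.

\textbf{Decoding:} Given $\bs$, let $W$ be the channel law, let $P_c$ be the output law under $\bp^c$, and let $Q=\frac1N\sum_cP_c$. A message $m$ of class $c$ is \emph{accepted} at time $n_c$ if
\[
W(y^{n_c}\mid E(m))>2^{(1+\eta)k}Q(y^{n_c}).
\]
The decoder outputs the first accepted message, breaking ties by index, and stops at time $n_{\max}$ at the latest. The rule uses the states causally.

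Fix $\bs$ and all codewords other than $E(m)$, and let $m$, of class $c$, be sent. The output then has law $P_c\le NQ$. Any other given message is accepted with probability at most $N2^{-(1+\eta)k}$, whatever its codeword.

For $m$ itself, $\log(W/P_c)$ at time $n_c$ is a sum of independent terms with total mean at least $(1+2\eta)k$. Its variance is $O(k)$, since the output alphabet is finite. By Markov's inequality, $Q\le2^{\eta k/2}P_c$ except with probability $2^{-\eta k/2}$. By Chebyshev's inequality, $m$ is therefore accepted with probability $1-O(1/k)$.

To handle all $\bs$ with one codebook, we use a martingale argument in the manner of \cite{CN}. Let $Z_m$ be the probability over the noise, when $m$ is sent, that $m$ is not accepted or that some $m'<m$ is accepted. It depends only on $E(1),\dots,E(m)$. Its conditional mean given $E(1),\dots,E(m-1)$ is $O(1/k)$. By Azuma's inequality, $2^{-k}\sum_mZ_m=O(1/k)$ except with probability $\exp(-2^k/(2k^2))$. Exposing the codewords in reverse order handles the acceptance of messages $m'>m$.

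A union bound over the $|\cS|^{n_{\max}}$ state prefixes gives one codebook that is good for all $\bs$. It has $P_e=O(1/k)$ and $\tau_k(\bs)\le\frac1N\sum_cn_c(\bs)+O(1)$. By Hoeffding's inequality, we may also require that each of its first $n_{\max}$ marginals is within $O(1/k)$ of $\frac1N\sum_cp_i^c$. Later symbols are never read, and we assign them so that the same holds. Letting $\eta\to0$ finishes the proof.

\section{Converse (Proof of Lemma~\ref{lem:conv})}\label{app:conv}
This is the usual change of measure (see, e.g., \cite{VH}), applied to each type separately. Regard the pair (state, output) as the channel output. Rounding the intervals to whole channel uses changes $F$ by $o(1)$.

Group the messages by their tuple of types $(\pi_i)$. There are polynomially many groups. For each group, let $Q$ be the output law when the inputs are independent with law $\pi_i$ in the $i$th interval.

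Given $M=m$, the log-likelihood ratio $\log(W/Q)$ up to time $T$ is a sum of $O(k)$ independent terms, with total mean $k(F(m)+o(1))$. Each term is $O(\log k)$ in absolute value, because every symbol that occurs in an interval has frequency $\Omega(1/k)$ there. If $F(m)\le1-\xi$, Chebyshev's inequality gives $W\le2^{(1-\xi/2)k}Q$ with probability $1-o(1)$, uniformly in $m$.

The events of stopping by time $T$ with estimate $m$ are disjoint for distinct $m$, and are determined by the outputs up to time $T$. So the probability that $M$ is in a given group, that $W\le2^{(1-\xi/2)k}Q$, and that $M$ is decoded correctly by time $T$, is at most $2^{-k}2^{(1-\xi/2)k}$. Summing over the groups and adding $P_e$ proves the lemma.

The same argument shows that $\CP$ limits codes drawn from one product distribution. Fix $\alpha>\CP$ and $\xi>0$, and put $k''=\lceil(1-\xi)k\rceil$. For large $k$, every $\bp$ admits an $\bs$ such that the mutual information up to time $n=\lfloor\tau^*_{k''}(\bs)/\alpha\rfloor$ is less than $k''$. Take $Q$ to be the output law under $\bp$ and $\bs$. Averaged over the codebook, $\log(W/Q)$ at time $n$ exceeds $(1-\xi/2)k$ with probability $O(1/k)$. Hence, for all but a vanishing fraction of codebooks, every decoder with $P_e\to0$ has $\tau_k(\bs)\ge(1-o(1))n$. Its ratio is at most $\alpha(1+O(\xi\kappa))+o(1)$.

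\end{document}
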